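# Merging information without adding bias: the rational part of a density ratio model

Claude

*Autonomous unpublished manuscript*

**Summary.** Under the density ratio model, a kernel density estimator that pools all the samples has, to first order, the bias of the single-sample estimator and a smaller variance. We determine how much of this gain survives when the two expectations must agree exactly. The weight may be any positive function that has a free multiplicative constant and is analytic in its other parameters. It singles out a *rational part* of the sample space. A finite sample lower bound shows that the leading term of the variance can be reduced only there. For positive square integrable densities and almost all parameter values, we construct an estimator that attains the bound asymptotically. For single-index weights with an analytic link, slopes ranging around zero and a continuous covariate, the whole gain is available in this sense if the link is a rational function, and none of it is available otherwise. We also find, for positive densities and almost all parameter values, the smallest asymptotic variance of unbiased estimators of the distribution functions.

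*Keywords*: Biased sampling; Completeness; Information bound; Kernel estimator; Relative risk function; Unbiased estimation

## 1. Introduction

Let $x_{ij}$, $j=1,\dots,n_i$, $i=1,\dots,m$, be $m\ge2$ independent random samples from densities $g_1,\dots,g_m$ on an interval $\mathcal X$, and put $q=m-1$. The density ratio model links them through

$$g_i(x)=w(x,\theta_i)\,g_m(x),\qquad w(x,\theta)=e^{\alpha}v(x,\beta),\qquad i=1,\dots,q. \tag{1}$$

Here $v$ is a known positive function, the $\theta_i=(\alpha_i,\beta_i)$ are unknown and $g_m$ is unrestricted. Such models describe retrospective samples from a categorical regression, where $\alpha_i$ absorbs the unknown category probabilities (Anderson, 1979; Weinberg and Wacholder, 1993; Qin, 1998). Logistic regression gives $v=\exp(\beta x)$, and an additive relative risk (Thomas, 1981) gives $v=1+\beta x$.

Fix an index $l$. Write $n=\sum n_i$, $\zeta_i=n_i/n$, $\pi_l=\zeta_lg_l/\sum_k\zeta_kg_k$ and $K_h(x)=K(x/h)/h$, and consider

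$$\bar g_l(x)=\frac1{n_l}\sum_{j}K_h(x-x_{lj}),\qquad \tilde g_l(x)=\frac1{n_l}\sum_{i,j}\pi_l(x_{ij})K_h(x-x_{ij}).$$

Fokianos (2004) showed that both have expectation $K_h*g_l$, and that the leading term of the integrated variance of $\tilde g_l$ is smaller by the factor $\int\pi_lg_l$. However, $\tilde g_l$ is not a statistic, because $\pi_l$ involves the $\theta_i$. His estimator replaces them by empirical likelihood estimates, after which the agreement of the biases is only asymptotic.

We ask whether a statistic can do what $\tilde g_l$ does. The answer depends on an algebraic property of $v$. We define a set $R\subset\mathcal X$ from $v$ alone and show that, for positive square integrable densities and almost all $\beta_i$, the best variance factor among estimators with expectation $K_h*g_l$ is

$$e_l=\int_R\pi_l\,g_l+\int_{\mathcal X\setminus R}g_l. \tag{2}$$

For example, $(1+\beta x)^k$ with known $k$ permits the full gain when $k$ is an integer. It permits no gain, at any sample size, when $k$ is not an integer.

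Earlier work on the gain from pooling is asymptotic. Cheng and Chu (2004) studied the two-sample kernel estimator and the optimality of its variance, and Aubin and Leoni-Aubin (2007) treated projection estimators. Efromovich (2004) found sharp minimax constants under a known biasing function. For distribution functions, Gilbert (2000) gave the likelihood theory for general weights, and Zhang and Chen (2023) identified the limiting gain when one sample is much larger than the others.

In the theory of unbiased estimation, Portnoy (1977) proved that best unbiased estimators are asymptotically efficient in a large class of exponential families. Pfanzagl (1993) showed that they need not be so in general. Closest to our question are Mattner (1996), who showed that complete order statistics, and with them inefficient best unbiased estimators, are generic even in smooth parametric models, and Hoeffding (1977), who described the unbiased estimators of zero under known linear constraints. We know of no earlier characterization of the weights for which model (1) permits unbiased merging, or of the resulting variance bounds.

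Section 2 defines $R$ and treats distribution functions. Section 3 treats densities, and Section 4 computes $R$ for particular models. The proofs are in Appendix A. They use four classical devices: polarization (Halmos, 1946), covariances with unbiased estimators of zero (Rao, 1952), projections of $U$-statistics (Hoeffding, 1948) and sample splitting (Bickel, 1982).

## 2. Unbiased inference

Throughout, $\beta$ ranges over a connected open set $B\subset\mathbb R^d$, and $v$ is Borel in $x$ and real analytic in $\beta$. No smoothness in $x$ is needed. Let $\mathcal M$ be the set of all $P=(g_1,\dots,g_m)$ that satisfy model (1). Null sets are Lebesgue null sets, and limits are taken as $n\to\infty$ with the proportions $\zeta_i$ fixed.

For a finite dimensional space $\mathcal F$ of analytic functions on $B$, let $E(\mathcal F)$ be the set of $x$ for which $v(x,\cdot)$ is a quotient of two non-zero members of $\mathcal F$. If $\phi_1,\dots,\phi_r$ is a basis, this means that the $2r$ functions $\phi_k$ and $v(x,\cdot)\phi_k$ are linearly dependent. Hence $E(\mathcal F)$ is defined by the vanishing of countably many determinants and is Borel.

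Since $E(\mathcal F)\cup E(\mathcal F')\subset E(\mathcal F+\mathcal F')$, there is an increasing sequence $E_1,E_2,\dots$ of such sets whose union $R$ contains every $E(\mathcal F)$ up to a null set. We call $R$ the *rational part* of the model. It is unique up to null sets. If it has positive measure, we take every $E_k$ to have positive measure.

**Lemma 1.** Let $E=E(\mathcal F)$ have positive measure. There are Borel vector functions $a,b$ on $E$, of norm at most 1, and analytic vector functions $\phi,\psi$ on $B$ such that

(a) for almost every $x\in E$, $\;v(x,\beta)\,a(x)'\phi(\beta)=b(x)'\psi(\beta)$ for all $\beta$;

(b) for almost every $\beta$, $\;a'\phi(\beta)\ne0$ almost everywhere on $E$, and every pair $(\phi^*,\psi^*)$ with $v(\cdot,\beta)\,a'\phi^*=b'\psi^*$ almost everywhere on $E$ is a multiple of $(\phi(\beta),\psi(\beta))$.

Fix one such representation for each $E_k$. Call $\beta$ *regular* if the properties in (b) hold at $\beta$ for every $k$. Almost every $\beta$ is regular, and if $R$ is null we count every $\beta$ as regular. Call $P$ regular if $\beta_1,\dots,\beta_q$ are regular and $g_m>0$ almost everywhere on $\mathcal X$.

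From now on we write $a$ for $(a',0')'$ and $b$ for $(0',b')'$, set both to zero outside $E_k$, and suppress $k$. With $\gamma(\theta)=(\phi(\beta)',e^\alpha\psi(\beta)')'$, part (a) becomes

$$w(x,\theta)\,a(x)'\gamma(\theta)=b(x)'\gamma(\theta). \tag{3}$$

Averaging over permutations within samples preserves the mean of an estimator and does not increase its variance, so lower bounds need only treat symmetric statistics. These are functions $U(z,y)$ of the pooled observations $z=(z_1,\dots,z_n)$, listed in random order, and their sample labels $y=(y_1,\dots,y_n)$. Given $z$, the probability of a labelling with $n_i$ labels equal to $i$ is proportional to

$$L_y(z)=\prod_{j:\,y_j<m}v(z_j,\beta_{y_j}).$$

Let $\mathcal G$ be the $\sigma$-field generated by $z$ and the labels of the observations outside $R$.

**Lemma 2.** Suppose that $U$ is symmetric and $E_PU=0$ for all $P\in\mathcal M$. Then, for almost every $z$ and each assignment $y^\circ$ of labels to the $z_j$ outside $R$,

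$$\sum_{y\text{ extending }y^\circ}U(z,y)\,L_y(z)=0\qquad\text{for all }\beta_1,\dots,\beta_q. \tag{4}$$

In particular, $E_P(U\mid\mathcal G)=0$ for all $P\in\mathcal M$.

*Remark 1.* The proof uses unbiasedness only for $(\beta_1,\dots,\beta_q)$ in an open set and, at each such point, for small smooth perturbations of one positive density. The lower bounds below are therefore not caused by remote or rough members of $\mathcal M$.

On $R$, by contrast, there are many unbiased estimators of zero. Call a functional of $(g_1,\dots,g_m)$ *polynomial* if it is the expectation of a bounded function of finitely many observations. Sums and products of polynomial functionals are polynomial. The associated $U$-statistic, based on $N$ observations from each sample, is unbiased and has variance $O(1/N)$ uniformly in the densities. For each $E_k$ and $i\le q$, define the polynomial functionals

$$M_i(u)=\int_{x\le u}(a\,g_i-b\,g_m)\,\mathrm dx,\qquad \Sigma_i=\int M_i(u)M_i(u)'e^{-u^2}\,\mathrm du,\qquad \Gamma_i=\operatorname{adj}(\Sigma_i),$$

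where adj is the adjugate. Let $\mathcal I_k$ be the set of homogeneous polynomials $Q$ with $Q\{\gamma(\theta)\}=0$ for all $\theta$.

**Lemma 3.** At every $P\in\mathcal M$,

$$\Gamma_i\,(a\,g_i-b\,g_m)=0\quad\text{almost everywhere}, \tag{5}$$

and every $Q\in\mathcal I_k$ vanishes at each column of $\Gamma_i$. At a regular $P$, $\Gamma_i$ is a positive multiple of $\gamma(\theta_i)\gamma(\theta_i)'$.

Equation (5) is a linear relation between $g_i(x)$ and $g_m(x)$ whose coefficients can be estimated without bias. A simple relation of this kind holds for $v=1+\beta x$ on a bounded interval:

$$\sigma_m^2\,g_i(x)=\{\sigma_m^2+(\mu_i-\mu_m)(x-\mu_m)\}\,g_m(x),$$

where $\mu_i$ and $\sigma_i^2$ are the mean and variance of $g_i$.

Now consider estimation of $\mu=\int\chi g_l$ for a bounded function $\chi$. Indicators give the distribution function. Let $\mathbb H$ be the Hilbert space of $\xi=(\xi_1,\dots,\xi_m)$ with $\int\xi_ig_i=0$ and $\|\xi\|^2=\sum_i\zeta_i\int\xi_i^2g_i<\infty$. The influence function $\chi^*\in\mathbb H$ of the $l$th sample mean of $\chi$ has $l$th component $(\chi-\mu)/\zeta_l$ and other components zero.

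Say that a vector $\tau$ is *tangent* at $\theta$ if $\tau'\nabla Q\{\gamma(\theta)\}=0$ for all $Q\in\mathcal I_k$. For regular $\beta$, let $\mathcal T(\theta)$ consist of the functions that are arbitrary outside $R$ and, almost everywhere on each $E_k$, have the form

$$\frac{b(x)'\tau}{b(x)'\gamma(\theta)}-\frac{a(x)'\tau}{a(x)'\gamma(\theta)} \tag{6}$$

for some tangent $\tau$. Put

$$\mathcal S=\{\xi\in\mathbb H:\ \xi_i-\xi_m\in\mathcal T(\theta_i),\ i=1,\dots,q\}.$$

**Theorem 1.** At a regular $P$ the space $\mathcal S$ is closed. Let $\sigma^2(P)$ be the squared norm of the projection of $\chi^*$ on $\mathcal S$.

(a) For any sample sizes, every estimator $\check\mu$ that is unbiased throughout $\mathcal M$ satisfies $n\operatorname{var}_P(\check\mu)\ge\sigma^2(P)$ at every regular $P$.

(b) There is a sequence of estimators, each unbiased throughout $\mathcal M$, such that $n\operatorname{var}_P(\check\mu)\to\sigma^2(P)$ at every regular $P$.

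*Remark 2.* The usual semiparametric information bound is given by the same projection, with $\mathcal T(\theta)$ replaced by the span of the scores $\partial\log w/\partial\theta$. These scores belong to $\mathcal T(\theta)$, as is seen by taking $\tau=\partial\gamma/\partial\theta$. Unbiasedness thus enlarges the model in two ways. Outside $R$ the density ratio is in effect unknown. Inside $R$ the set of vectors $\gamma(\theta)$ is replaced by the smallest algebraic cone that contains it.

## 3. Combined density estimators with no added bias

Let $K$ be integrable and square integrable, with $\int K=1$. An estimator $\check g$ with values in $L^2(\mathbb R)$ *adds no bias* if

$$E_P(\check g)=K_h*g_l\qquad\text{for all }P\in\mathcal M.$$

It need not be of kernel form. All such estimators have the same integrated squared bias, so their mean integrated square errors differ only through $\operatorname{IV}_P(\check g)=E_P\|\check g-K_h*g_l\|_2^2$.

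**Theorem 2.** Let $e_l$ be given by equation (2).

(a) For any sample sizes and bandwidth, an estimator that adds no bias satisfies

$$\operatorname{IV}_P(\check g)\ \ge\ \frac{\|K\|_2^2}{n_lh}\,e_l-\frac{2\|K\|_1^2\|g_l\|_2^2}{n_l}$$

at every $P\in\mathcal M$ with $g_l\in L^2$.

(b) If $h\to0$ and $nh\to\infty$, estimator (9) below adds no bias for every $n$, and

$$n_lh\operatorname{IV}_P(\check g)\to\|K\|_2^2\,e_l$$

at every regular $P$ with $g_1,\dots,g_m\in L^2$.

To construct the estimator, let $a$, $b$ and $\Gamma_i$ at a point $x\in R$ refer to the first $E_k$ that contains $x$. For vector functions $\lambda_1,\dots,\lambda_q$ that vanish outside $R$, define

$$\omega_i=I(i=l)+\lambda_i'\Gamma_ia\quad(i\le q),\qquad \omega_m=I(m=l)-\sum_{i\le q}\lambda_i'\Gamma_ib. \tag{7}$$

By equation (5), $\sum_i\omega_ig_i=g_l$ whatever the $\lambda_i$. At a regular $P$, lemma 3 gives $w(x,\theta_i)=a'\Gamma_ib/a'\Gamma_ia$ almost everywhere on $R$, so $\pi_l(x)$ is a known function of $\Gamma_1,\dots,\Gamma_q$. So is

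$$\lambda_i=\Big\{\frac{\zeta_i\pi_l}{\zeta_l}-I(i=l)\Big\}\frac{a}{a'\Gamma_ia}. \tag{8}$$

This choice gives $\omega_i=\zeta_i\pi_l/\zeta_l$ on $R$ for $i\le q$. The same holds for $i=m$, because $\sum_i\omega_ig_i=g_l$.

Set aside two disjoint pilot subsamples of size $N=\lceil nh^{1/2}\rceil$ from each sample, leaving $n_i'=n_i-2N$ observations. (If some $n_i'<1$, use $\bar g_l$.) Let $\tilde\Gamma_i$ and $\hat\Gamma_i$ be the $U$-statistics for $\Gamma_i$ from the first and second pilots. Choose constants $C_k\ge1$, free of $P$, such that for $N\ge C_k$ the statistics for $E_k$ exist and $\sum_iE|\hat\Gamma_i-\Gamma_i|^2\le C_k/N$. Let $k_n\ge0$ be the largest $k$ with $C_1+\dots+C_k\le\min(h^{-1/8},N)$, and let $E_0$ be empty.

Compute $\tilde\lambda_i$ and $\tilde\omega_i$ from equations (8) and (7) by using the $\tilde\Gamma_i$. Reset all the $\tilde\lambda_i(x)$ to zero, and update $\tilde\omega_i(x)$ accordingly, if $x\notin E_{k_n}$, if a denominator vanishes, if some $|\tilde\lambda_i(x)|>h^{-1/8}$ or if some $|\tilde\omega_i(x)|>2/\zeta_l$. Finally, let $\hat\omega_i$ be given by equation (7) with $\tilde\lambda_i$ and $\hat\Gamma_i$, and put

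$$\check g(x)=\sum_{i=1}^m\frac1{n_i'}\sum_{j=1}^{n_i'}\hat\omega_i(x_{ij})\,K_h(x-x_{ij}), \tag{9}$$

where the inner sums omit the pilots. All divisions involve the first pilot only. The second pilot enters linearly, which is why the expectation is exact. If $R$ is null, we simply take $\check g=\bar g_l$.

**Corollary 1.**

(a) The $m$ vectors of order statistics are jointly complete for $\mathcal M$ at all sample sizes if and only if $R$ is null. In that case $\bar g_l$ is the only symmetric estimator that adds no bias.

(b) If $v$ is also analytic in $x$, then $R$ is either null or all of $\mathcal X$, so $e_l$ is either $1$ or $\int\pi_lg_l$.

Under the smoothness conditions of proposition 1 of Fokianos (2004), the asymptotic mean integrated square error at the best bandwidth is proportional to the $4/5$ power of the variance factor. At regular $P$ with square integrable densities, his relative efficiency $(\int\pi_lg_l)^{4/5}$ is therefore replaced by $e_l^{4/5}$ when no bias may be added. The two agree if and only if $\mathcal X\setminus R$ is null.

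## 4. Applications

### 4.1. Relative risk functions

Most weights in use depend on $\beta$ through a linear predictor. For these the rational part can be found explicitly.

**Proposition 1.** Let $v(x,\beta)=f\{\beta't(x)\}$, where $t$ is Borel, $0\in B$, and $f$ is positive and analytic on an open interval containing all the values $\beta't(x)$.

(a) If $f$ is a rational function, then $R=\mathcal X$. For almost every $\beta$, $\mathcal T(\theta)$ is the span of the ordinary scores.

(b) Otherwise $R$ is the union of those level sets of $t$ that have positive measure.

With a rational link, unbiasedness therefore costs nothing asymptotically in theorems 1 and 2, at almost all parameter values. With any other link and a continuously distributed $t(X)$, the other samples are of no use to an unbiased estimator.

The second case includes all the exponential models in Table 2 of Fokianos (2004). For exponential weights it is akin to the familiar degeneracy of exact conditional inference in logistic regression (Pierce and Peters, 1999). Proposition 1 shows that the conclusion extends even to algebraic links such as $(1+u)^{1/2}$.

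Table 1 gives examples. In its first three rows the denominator in lemma 1 can be taken to be constant, so every $\beta$ is regular.

**Table 1.** Best performance with no added bias, for $m=2$, $n_1=n_2$ and $g_1=g_2$ uniform on $(0,1)$. The efficiency of Fokianos (2004) is $0.574$ in every row.

| $v(x,\beta)$ | $R$ | $e_l$ | $e_l^{4/5}$ |
|---|---|---|---|
| $1+\beta x$ | $(0,1)$ | 0.50 | 0.574 |
| $(1+\beta x)^2$ | $(0,1)$ | 0.50 | 0.574 |
| $\exp\{\beta(x-\tfrac12)_+\}$ | $(0,\tfrac12]$ | 0.75 | 0.794 |
| $(1+\beta x)^{1/2}$ | null | 1 | 1 |
| $\exp(\beta x)$ | null | 1 | 1 |

### 4.2. Two further examples

The first example separates theorems 1 and 2. Take $v=1+\beta x+\beta^\nu x^2$ on $(0,1)$, with $\beta>0$ and known $\nu>0$. Then $R=\mathcal X$, every $\beta$ is regular and

$$\gamma=(\gamma_0,\dots,\gamma_3)=(1,\,e^\alpha,\,e^\alpha\beta,\,e^\alpha\beta^\nu).$$

Density estimation enjoys the full gain for every $\nu$.

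If $\nu=r/s$ is rational, the polynomial $\gamma_3^s\gamma_1^r-\gamma_2^r\gamma_1^s$ vanishes on the model and has a non-zero gradient there. The tangent vectors are then spanned by $\gamma$, $\partial\gamma/\partial\alpha$ and $\partial\gamma/\partial\beta$, and $\sigma^2(P)$ is the usual information bound. If $\nu$ is irrational, the monomials in $\gamma$ of any given degree are linearly independent functions of $\theta$, so every $\tau$ is tangent. In that case $\sigma^2(P)$ is the information bound of the larger model $1+\beta x+\beta^*x^2$ with two free slopes.

The second example shows that an exceptional set of parameters cannot be avoided. Let $m=2$ and take the saturating relative risk

$$v=1+\frac{\delta x}{\eta+x},\qquad 0<x<1,\quad \delta>-1,\quad\eta>0.$$

Here $R=\mathcal X$. When $\delta\neq0$ the linear numerator and denominator of $v$ are coprime, so $\beta=(\delta,\eta)$ is regular and the full gain is attainable. At $\delta=0$ no gain is possible, at any sample size.

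To see this, apply equation (4) to $U=\check g-\bar g_l$ for a symmetric $\check g$ that adds no bias. The terms of degree 0 and 1 in $\delta$ give

$$\sum_yU(z,y)=0,\qquad \sum_j\frac{z_j}{\eta+z_j}\sum_{y:\,y_j=1}U(z,y)=0\quad\text{for all }\eta.$$

The fractions are linearly independent functions of $\eta$, so each inner sum is zero. At $\delta=0$ all labellings are equally likely, and hence $E\{U\,I(y_j=l)\mid z\}=0$ for each $j$. Thus $U$ is uncorrelated with $\bar g_l$, and $\operatorname{IV}(\check g)\ge\operatorname{IV}(\bar g_l)$.

## 5. Outlook

The first-order gain from pooling depends only on the true densities. The gain that is compatible with an exact expectation depends also on the algebraic form of the model that contains them. Our lower bounds do not contradict the asymptotic results of Fokianos (2004). They show that the part of his gain that is earned outside $R$ requires a change in the expectation.

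Three questions remain. We have not found the best variance at general non-regular parameter values, where the bound in theorem 2(a) is valid but need not be attained. Weights without a free multiplicative constant constrain $g_m$ and are not covered. Finally, estimator (9) was built to prove attainability. It can take negative values, and we make no claim about its performance in small samples.

## Appendix A

We use the following consequence of Fubini's theorem.

(F) Suppose that $D(x,\beta)$ is Borel in $x$ and, for each $x$ in a given set, is a non-zero analytic function of $\beta$. Then, for almost every $\beta$, it is non-zero at almost every point of that set.

Results for real statistics are applied to $L^2$-valued statistics through their co-ordinates in an orthonormal basis.

### A.1. Proof of lemma 1

For any Borel $a,b$, put $c_\beta(x)=(v(x,\beta)a(x)',-b(x)')'$. Let $N_\beta$ be the space of vectors that are orthogonal to $c_\beta(x)$ for almost every $x\in E$. Its codimension is at least $r$ if and only if the Gram determinant of $c_\beta(x_1),\dots,c_\beta(x_r)$ is non-zero on a subset of $E^r$ of positive measure. By (F), $\dim N_\beta$ takes its minimum value for almost every $\beta$.

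Start with $\phi=\psi$ equal to a basis of $\mathcal F$. For $x\in E$, the solutions $(a,b)$ of $v(x,\cdot)a'\phi=b'\psi$ form a non-zero subspace whose projection matrix is Borel in $x$. Take $(a(x),b(x))$ to be the first non-zero column of that matrix. Then (a) holds and $a(x)'\phi\not\equiv0$. After a linear change in $b$ and $\psi$, the components of $b$ are linearly independent modulo null sets. The map $(\phi^*,\psi^*)\mapsto\phi^*$ is then injective on each $N_\beta$.

By (F), we can choose $\beta^*$ at which $a'\phi(\beta^*)\ne0$ almost everywhere and $\dim N_{\beta^*}$ has its minimum value $k\ge1$. Choose a subspace $L$ of codimension $k-1$ that meets the image of $N_{\beta^*}$ precisely in the line through $\phi(\beta^*)$. Replace $a$ by $C'a$, where the columns of $C$ are a basis of $L$. This restricts $\phi^*$ to $L$. The new spaces $N_\beta$ have dimension at least 1 for every $\beta$, and exactly 1 at $\beta^*$.

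Let $p$ be the length of the new $c_\beta$. By using a countable dense set of $\beta$ and continuity, for almost every $(x,x_1,\dots,x_{p-1})$,

$$\det\{c_\beta(x),c_\beta(x_1),\dots,c_\beta(x_{p-1})\}=0\qquad\text{for all }\beta.$$

Fix $x_1,\dots,x_{p-1}$ such that this holds for almost every $x$ and the $c_{\beta^*}(x_j)$ are independent. Define the new $(\phi,\psi)$ as the cofactors of the first column. They are analytic and satisfy (a).

At $\beta^*$ they form a non-zero element of the line $N_{\beta^*}$, so $a'\phi(\beta^*)\ne0$ almost everywhere. Part (b) follows from (F) and the first paragraph. Finally, divide $a$ and $b$ by $1+|a|+|b|$.

### A.2. Proof of lemma 2

Fix $\beta_1,\dots,\beta_q$ and a positive density $g_0$ under which each $v(\cdot,\beta_i)$ is integrable, for instance

$$g_0(x)\propto e^{-x^2}\Big/\Big\{1+\sum_iv(x,\beta_i)\Big\}. \tag{10}$$

The function $\Lambda(z)=\sum_yU(z,y)L_y(z)$ is symmetric and integrable against $\prod_jg_0(z_j)$. For smooth compactly supported $\rho_1,\dots,\rho_n$, consider

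$$\int\Lambda(z)\prod_j\Big\{s_0+\sum_{r=1}^ns_r\rho_r(z_j)\Big\}g_0(z_j)\,\mathrm dz.$$

This is a polynomial in $(s_0,\dots,s_n)$. Near $(1,0,\dots,0)$ it is a multiple of $E_PU$ for some $P\in\mathcal M$, so it vanishes identically. Its coefficient of $s_1\cdots s_n$ is $n!\int\Lambda\prod_j\rho_j(z_j)g_0(z_j)\,\mathrm dz$. Hence $\Lambda=0$ almost everywhere. By a countable dense set of parameters and analyticity, the exceptional null set can be taken to be the same for all $\beta_1,\dots,\beta_q$.

It remains to split this identity according to $y^\circ$. By symmetry, suppose that $z_1,\dots,z_r\in R$ and that the other $z_j$ lie outside $R$. Let $\mathcal F_j$ be the span of the products $\prod_{s\in S}v(z_s,\cdot)$ over $S\subset\{1,\dots,j\}$. Given $z_1,\dots,z_j$, the set $E(\mathcal F_j)\setminus R$ is null. The dimensions of these spaces are Borel in $z$, so Fubini's theorem shows that, for almost every such $z$,

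$$\mathcal F_{j+1}=\mathcal F_j\oplus v(z_{j+1},\cdot)\,\mathcal F_j,\qquad r\le j<n.$$

If $r<n$, group the terms of $\Lambda=0$ by the label of $z_n$:

$$F_m+\sum_{i\le q}v(z_n,\beta_i)F_i=0,\qquad F_1,\dots,F_m\in\mathcal F_{n-1}^{\otimes q}.$$

The $m$ terms lie in different summands of the direct sum obtained by expanding $\{\mathcal F_{n-1}\oplus v(z_n,\cdot)\mathcal F_{n-1}\}^{\otimes q}$. Each $F_i$ is therefore zero. Repeating the argument for $z_{n-1},\dots,z_{r+1}$ gives equation (4).

### A.3. Proof of lemma 3

The function $\gamma$ is non-zero on a dense set. Let $\gamma^*$ be a limit point of $\gamma(\theta)/|\gamma(\theta)|$ as $\theta\to\theta_i$. By continuity in equation (3), $\gamma^{*\prime}(ag_i-bg_m)=0$ almost everywhere. Also $Q(\gamma^*)=0$ for $Q\in\mathcal I_k$.

The null space of the non-negative definite matrix $\Sigma_i$ consists of the vectors that are orthogonal to $ag_i-bg_m$ almost everywhere, so it contains $\gamma^*$. Thus $\Gamma_i=c\,\gamma^*\gamma^{*\prime}$, where $c\ge0$ is the product of the remaining eigenvalues. This proves the first two assertions. At a regular $P$, lemma 1(b) shows that the null space is the line through $\gamma(\theta_i)$, so $c>0$.

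### A.4. Proof of theorem 1

Let $P$ be regular. For $\xi\in\mathbb H$, write $S_\xi=\sum_{i,j}\xi_i(x_{ij})$.

*Step 1.* We show that $E_P(US_\xi)=0$ if $\xi\in\mathcal S$, $U$ is as in lemma 2 and $E_PU^2<\infty$. With $J=\{j:z_j\in R\}$,

$$S_\xi=(\text{a }\mathcal G\text{-measurable term})+\sum_{i\le q}\ \sum_{j\in J:\,y_j=i}(\xi_i-\xi_m)(z_j).$$

Fix $z$ outside a null set, an assignment $y^\circ$, an index $i\le q$, and a set $E_k$ containing all the $z_j$ with $j\in J$. Write $w_s=w(\cdot,\theta_s)$ for the true weights, with $w_m=1$. Consider the homogeneous polynomial

$$Q(\gamma)=\sum_{y\text{ extending }y^\circ}U(z,y)\prod_{j\in J:\,y_j=i}b(z_j)'\gamma\prod_{j\in J:\,y_j\ne i}w_{y_j}(z_j)\,a(z_j)'\gamma .$$

By equation (3), $Q\{\gamma(\theta)\}$ is a multiple of the left-hand side of equation (4) with $\beta_i$ replaced by $\beta$. Hence $Q\in\mathcal I_k$.

Let $\tau$ be the tangent vector that represents $\xi_i-\xi_m$ on $E_k$. The derivative of $Q$ at $\gamma(\theta_i)$ in the direction $\tau$ is zero. After division by $\prod_{j\in J}a(z_j)'\gamma(\theta_i)$, this reads

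$$\sum_{y\text{ extending }y^\circ}U(z,y)\prod_{j\in J}w_{y_j}(z_j)\Bigg\{\sum_{j\in J}\frac{a(z_j)'\tau}{a(z_j)'\gamma(\theta_i)}+\sum_{j\in J:\,y_j=i}(\xi_i-\xi_m)(z_j)\Bigg\}=0.$$

The first sum in braces does not depend on $y$, so it contributes zero by equation (4). Summing over $i$ and using $E(U\mid\mathcal G)=0$ gives $E(US_\xi\mid\mathcal G)=0$.

*Step 2.* The $U$-statistic for a polynomial functional $\Psi$ has the Hoeffding decomposition

$$\hat\Psi=\Psi+n^{-1}S_{\Psi^*}+r_n,\qquad \Psi^*\in\mathbb H. \tag{11}$$

Here $r_n$ is orthogonal to every $S_\xi$, and $Er_n^2=O(n^{-2})$ uniformly in the densities. Moreover $\langle\Psi^*,\xi\rangle$ is the derivative of $\Psi$ at $\epsilon=0$ along the signed densities $(1+\epsilon\xi_i)g_i$.

For all $i$ and $k$, take the components of $\Gamma_iM_i(u)$ for rational $u$. Take also the functionals $Q(\Gamma_ie)$, for co-ordinate vectors $e$ and for $Q$ in a countable subset of $\mathcal I_k$ that spans it. Let $\Psi_1,\Psi_2,\dots$ list the finite rational linear combinations of all these functionals, including zero. They vanish on $\mathcal M$ by lemma 3. We claim that

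$$\mathcal S=\{\Psi_1^*,\Psi_2^*,\dots\}^\perp. \tag{12}$$

Step 1 with $U=\hat\Psi_s$ gives one inclusion. For the other, let $\xi$ be orthogonal to every $\Psi_s^*$, and denote derivatives along $\xi$ by a dot. Then $\dot\Gamma_iM_i(u)+\Gamma_i\dot M_i(u)=0$ for all $u$. Differentiating in $u$ and dividing by $g_m$ gives

$$\dot\Gamma_i(w_ia-b)+\Gamma_i(\xi_iw_ia-\xi_mb)=0\quad\text{almost everywhere on }E_k.$$

Choose a co-ordinate vector $e$ with $\Gamma_ie=c\,\gamma(\theta_i)$ and $c\ne0$, and put $\tau=\dot\Gamma_ie/c$. Both matrices are symmetric, so multiplication by $e'/c$ and equation (3) give

$$\tau'(w_ia-b)+(\xi_i-\xi_m)\,b'\gamma(\theta_i)=0.$$

Thus $\xi_i-\xi_m$ has the form (6). The derivative of $Q(\Gamma_ie)$ is $c^{\deg Q}\,\tau'\nabla Q\{\gamma(\theta_i)\}$, and it vanishes, so $\tau$ is tangent. This proves equation (12), and hence that $\mathcal S$ is closed.

*Step 3.* Let $\bar\mu$ be the $l$th sample mean of $\chi$, and let $\check\mu$ be symmetric and unbiased with finite variance at $P$. Step 1 with $U=\check\mu-\bar\mu$ gives $\operatorname{cov}(\check\mu,S_\xi)=\langle\chi^*,\xi\rangle$ for $\xi\in\mathcal S$. Since $\operatorname{var}(S_\xi)=n\|\xi\|^2$, the Cauchy–Schwarz inequality proves (a).

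For (b), note that $V_s=\|\chi^*-\Psi_s^*\|^2$ is itself a polynomial functional. Fix $r$. Estimate $V_1,\dots,V_r$ from $\lceil n^{1/2}\rceil$ observations in each sample, and let $\tilde s$ index the smallest estimate. Compute $\check\mu=\bar\mu-\hat\Psi_{\tilde s}$ from the other observations, or use $\bar\mu$ if $n$ is too small for this. The estimator is conditionally unbiased given the pilot.

By equation (11) and uniform consistency of the pilot estimates,

$$n\operatorname{var}_P(\check\mu)-\min_{s\le r}V_s\to0\qquad\text{uniformly over }\mathcal M.$$

The same therefore holds for some deterministic sequence $r=r_n\to\infty$. By equation (12), $\inf_sV_s=\sigma^2(P)$ at every regular $P$.

### A.5. Proofs of theorem 2 and corollary 1

Put $\kappa_i=\pi_l$ on $R$ and $\kappa_i=I(i=l)$ elsewhere. Then

$$\int\kappa_lg_l=e_l,\qquad \sum_in_i\kappa_i^2g_i=n_l\kappa_lg_l. \tag{13}$$

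For part (a), we may assume that $\check g$ is symmetric and has finite integrated variance. Let $W$ be $n_l^{-1}\sum_{i,j}\kappa_i(x_{ij})K_h(\cdot-x_{ij})$ minus its expectation. It is $\mathcal G$-measurable, so lemma 2 gives $E\langle\check g-\bar g_l,W\rangle=0$. Expanding $E\|\check g-E\check g-W\|_2^2\ge0$ yields

$$\operatorname{IV}(\check g)\ge2E\langle\bar g_l,W\rangle-E\|W\|_2^2.$$

By independence and equation (13),

$$E\langle\bar g_l,W\rangle=\frac{\|K\|_2^2e_l}{n_lh}-\frac{\langle K_h*g_l,\,K_h*(\kappa_lg_l)\rangle}{n_l},\qquad E\|W\|_2^2\le\frac{\|K\|_2^2e_l}{n_lh}.$$

Young's inequality bounds the inner product by $\|K\|_1^2\|g_l\|_2^2$, which proves (a).

For part (b), the case of null $R$ is immediate. Otherwise, the weights $\hat\omega_i$ are bounded for each $n$. By equation (5), at every $P\in\mathcal M$,

$$E(\check g\mid\text{pilots})=K_h*g_l+K_h*\sum_{i\le q}\tilde\lambda_i'(\hat\Gamma_i-\Gamma_i)(ag_i-bg_m). \tag{14}$$

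The last term has mean zero given the first pilot. Hence $\check g$ adds no bias.

Now let $P$ be regular with square integrable densities. By Young's inequality, the truncation of $\tilde\lambda_i$ and the choice of $k_n$, the expected squared norm of the last term in equation (14) is

$$O(h^{-1/4}h^{-1/8}/N)=O\{h^{1/8}/(nh)\}.$$

The same bound holds for $E\sup_x|\hat\omega_i-\tilde\omega_i|^2$, which therefore tends to zero.

We have $k_n\to\infty$. For almost every $x\in R$, expression (8) is continuous in $(\Gamma_1,\dots,\Gamma_q)$ at the true value, and the limiting weights are at most $1/\zeta_l$. So, for almost every $x\in\mathcal X$, $\tilde\omega_i(x)\to\zeta_i\kappa_i(x)/\zeta_l$ in probability. Since $|\tilde\omega_i|\le2/\zeta_l$, dominated convergence gives

$$E\int\hat\omega_i^2g_i\to(\zeta_i/\zeta_l)^2\int\kappa_i^2g_i.$$

The expected conditional integrated variance is therefore at most

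$$\frac{\|K\|_2^2}{h}\sum_i\frac1{n_i'}E\int\hat\omega_i^2g_i=\frac{\|K\|_2^2}{n_lh}\{e_l+o(1)\},$$

by equation (13) and $n_i'/n_i\to1$. Together with (a), this proves (b).

For the corollary, if $R$ is null then equation (4) has a single term, so $U=0$ almost everywhere. If $R$ is not null, take regular $\beta_i$ and the reference density (10). All the $g_i$ are then bounded and $e_l<1$. For large $n$ the symmetrized estimator (9) has the same mean as $\bar g_l$ and a smaller variance, so completeness fails. Finally, if $v$ is analytic in $x$, so are the determinants that define $E(\mathcal F)$. That set is then null or all of $\mathcal X$.

### A.6. Proof of proposition 1

If $f$ is rational, take for $\mathcal F$ the polynomials in $\beta$ up to a sufficiently high degree. Then $E(\mathcal F)=\mathcal X$, and we may take every $E_k=\mathcal X$. The cofactors $\phi,\psi$ in Appendix A.1 are polynomials in the $v(x_j,\beta)$, so they are rational in $\beta$. The set $\mathcal I_k$ generates the ideal of the Zariski closure of the image of

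$$(s_1,s_2,\beta)\mapsto(s_1\phi(\beta),\,s_2\psi(\beta)).$$

A dominant morphism of irreducible complex varieties is smooth on a non-empty Zariski open set, and its differential there is onto the Zariski tangent space (Hartshorne, 1977, lemma III.10.5). This property is unaffected by rescaling $s_1$ and $s_2$. Hence, for almost every $\beta$ and all $\alpha$, the tangent vectors are spanned by $\gamma$ and its partial derivatives. In expression (6) these give zero and the ordinary scores. This proves (a).

For (b), each level set of $t$ lies in some $E(\mathcal F)$ with $\dim\mathcal F\le2$, and only countably many level sets have positive measure. Suppose that some $E(\mathcal F)$ has positive measure outside them. We show that $f$ is then rational.

There are points $x_1,x_2,\dots$ with distinct $t(x_k)$, and non-zero $A_k\in\mathcal F$ such that $v(x_k,\cdot)A_k\in\mathcal F$. For almost every $e\in\mathbb R^d$, the numbers $s_k=e't(x_k)$ are distinct and none of the power series $A_k(ue)$ in $u$ is zero. Fix such an $e$. The space of series $\{A(ue):A\in\mathcal F\}$ has a basis of the form

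$$\varphi_j(u)=u^{\nu_j}+\text{higher powers},\qquad j=1,\dots,r,$$

with distinct $\nu_j$.

The $2r$ formal series $f(su)\varphi_j(u)$ and $\varphi_j(u)$ are linearly dependent at each $s=s_k$. The minors of order $2r$ of their coefficient matrix are polynomials in $s$, so the series are dependent for every $s$. Replacing $u$ by $u/s$ shows that

$$f(u)\,s^{\nu_j}\varphi_j(u/s),\qquad s^{\nu_j}\varphi_j(u/s),\qquad j=1,\dots,r,$$

are dependent for every $s\ne0$. As $s\to\infty$ they converge, coefficient by coefficient, to $f(u)u^{\nu_j}$ and $u^{\nu_j}$. The minors vanish in the limit, so these series are dependent too. Thus $fQ_1=Q_2$ for polynomials $Q_1,Q_2$ that are not both zero. It follows that $Q_1\ne0$ and that $f$ is rational.
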